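# Constrained Diffusion Models and Positive Linear Programs via Width-Free Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal diffusion model under KL divergence constraints generates from a mixture of the data distributions, and dual training finds the mixture weights by repeated retraining. We show that $\widetilde O(\varepsilon^{-1/2})$ training rounds give a single $\varepsilon$-feasible and $\varepsilon$-optimal model. The bound is polylogarithmic in the number of constraints, allows arbitrary overlap between the distributions, and needs no strict feasibility. As a special case, it quadratically improves the $O(\varepsilon^{-1}\log n)$ Blahut–Arimoto bound for channel capacity.

We then impose lower and upper quotas on the frequencies of overlapping groups, which is the general mixed packing–covering linear program. We solve it deterministically with $\widetilde O(\varepsilon^{-1})$ matrix–vector products, independently of the magnitudes of the entries. The best earlier width-independent bounds known to us are $\widetilde O(\varepsilon^{-3})$ parallel iterations and $\widetilde O(\varepsilon^{-2})$ sequential work per nonzero entry. Both results come from one principle: on nonnegative data, a multiplicative method with a floor on its weights keeps its own effective width polylogarithmic.

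## 1 Introduction

A generative model often has to serve several data distributions at once, for example to represent minority groups or to retain what a pretrained model has learned. Khalafi, Ding and Ribeiro [1] express these requirements as KL divergence constraints on a diffusion model. They prove that the optimum is a mixture, and they search for its weights by alternating training with multiplier updates. Their formula for the weights assumes disjoint supports. Their algorithmic guarantee is asymptotic in the number of rounds, and it degrades when the constraints are nearly dependent. This leaves open what constrained training costs when the groups are numerous, overlapping and rare.

That regime calls for *width-free* methods, whose iteration count depends on the instance only through the logarithm of its size. Multiplicative updates are width-free but slow. Standard accelerated methods pay for the width, such as the largest likelihood ratio or matrix entry, which is large when some group is rare. Obtaining both properties is a long-standing problem. Its best-known form asks whether positive linear programs can be solved in $\widetilde O(1/\varepsilon)$ width-free parallel iterations.

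We obtain both properties, and our contribution has three parts.

- **(i)** We prove that entropic accelerated descent with a floor converges at rate $\widetilde O(1/N^2)$ on a class of convex functions with nonnegative Hessian entries (Theorem 1).
- **(ii)** We deduce that KL-constrained diffusion models can be trained in $\widetilde O(\varepsilon^{-1/2})$ rounds, for arbitrary data distributions (Theorem 2).
- **(iii)** We solve frequency constraints, and hence all mixed packing–covering programs, in $O(\varepsilon^{-1}\log^3(\nu/\varepsilon))$ iterations, where $\nu$ counts rows and columns (Theorem 3).

| Width-free bound | Best known to us | This work |
|---|---|---|
| KL radius or capacity, iterations | $\widetilde O(\varepsilon^{-1})$ [2, 3] | $\widetilde O(\varepsilon^{-1/2})$ |
| Pure packing or covering, parallel iterations | $\widetilde O(\varepsilon^{-2})$ [4] | $\widetilde O(\varepsilon^{-1})$ |
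| Mixed packing–covering, parallel iterations | $\widetilde O(\varepsilon^{-3})$ [4] | $\widetilde O(\varepsilon^{-1})$ |
| Mixed packing–covering, work per nonzero | $\widetilde O(\varepsilon^{-2})$ [5] | $\widetilde O(\varepsilon^{-1})$ |

**Related work.** The Lagrangian approach of [1] has since been applied to unlearning [6] and to inference [7]. Its dual is a channel capacity problem with costs, which is smooth relative to entropy. Relative smoothness alone does not permit acceleration [8]. The work closest to Theorem 1 is by Hanzely, Richtárik and Xiao [9], who observe a $1/N^2$ rate on such problems and certify it numerically after each run. Our Algorithm 1 is the scheme of Auslender and Teboulle [10] with a floor and a warm-up, and we treat gradient errors in the spirit of [11]. The new ingredient is an a priori proof of its stability.

Width-free linear programming began with Luby and Nisan [12], and Young [13] extended it to mixed programs. Sequential coordinate methods attain $\widetilde O(1/\varepsilon)$ work per nonzero for pure packing and covering [14, 15]. Sherman's area convexity [16] gives $1/\varepsilon$ rates for mixed programs at the price of a width factor [17].

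Algorithm 2 uses entropic extragradient steps [18], and it scales primal steps by dual weights, as in [13, 16]. Floors on weights go back to expert tracking [19]. Our running-maximum correction is modeled on the Azéma–Yor construction [20], and sums of running maxima of weights also appear in multi-distribution learning [21].

## 2 Preliminaries

Products, quotients, functions and inequalities of vectors are entrywise, as are inequalities between matrices. We write $a_\pm=\max\{\pm a,0\}$. Running times count real arithmetic operations, including $\exp$, $\log$ and square roots.

### 2.1 KL divergence-constrained diffusion models

Let $q^0$ be the data distribution, and let $q^1,\dots,q^m$, with $m\ge1$, encode the requirements. We identify each with the law of the forward process $x_{0:T}$ started from it. This identification commutes with mixing. Our proofs apply to arbitrary probability measures on a common space.

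Writing $D$ for KL divergence, the problem of [1], posed over all distributions $p$, is

$$
F^\star=\inf_p\ D(q^0\|p)\quad\text{subject to}\quad D(q^i\|p)\le b_i,\quad i=1,\dots,m. \tag{U-KL}
$$

**Assumption 1 (Feasibility).** $F^\star<\infty$.

Put $n=m+1$, and introduce a level $b_0$ for the objective. For a probability vector $w$ on $\{0,\dots,m\}$, define

$$
q_w=\sum_i w_iq^i,\qquad V_i(p)=D(q^i\|p)-b_i,\qquad J(w)=\sum_iw_iV_i(q_w),
$$

with $0\cdot\infty=0$. Splitting the logarithm gives

$$
\sum_iw_iV_i(p)=J(w)+D(q_w\|p). \tag{1}
$$

The next lemma is a form of the classical capacity conditions [22] and of [1, Theorem 1]. See Appendix A.1 for a proof.

**Lemma 1 (Optimal mixture).** *Under Assumption 1, Problem (U-KL) has a unique solution $p^\star$, and it is a mixture of $q^0,\dots,q^m$. With $b_0=F^\star$, every $p$ satisfies $D(p^\star\|p)\le\max_iV_i(p)$.*

### 2.2 Training rounds

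A *round* chooses weights $w$, trains an unconstrained model $\hat p$ on $q_w$, and measures estimates $\hat V_i$ of $V_i(\hat p)$. For $i\ge1$, this is the ELBO loss on $q^i$ minus its threshold, the feedback used in [1]. For $i=0$, one extra training on $q^0$ supplies the additive constant relating the loss to $D(q^0\|\hat p)$.

**Assumption 2 (Accuracy of a round).** For a sufficiently large absolute constant $c$, every round with $\min_iw_i\ge(\varepsilon/2m)^c$ satisfies, for all $i$,

$$
|V_i(\hat p)-V_i(q_w)|\le\varepsilon/18,\qquad |\hat V_i-V_i(\hat p)|\le\varepsilon/18 .
$$

The first inequality holds whenever the training error $\kappa=D(q_w\|\hat p)$ is polynomially small in $\varepsilon/m$. Indeed, $\mathbb E_{q_w}(\log(q_w/\hat p))_-\le\mathrm{TV}(q_w,\hat p)$, so Pinsker's inequality gives

$$
|V_i(\hat p)-V_i(q_w)|\le w_i^{-1}\,\mathbb E_{q_w}|\log(q_w/\hat p)|\le(\kappa+\sqrt{2\kappa})/w_i .
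$$

## 3 Accelerated dual training algorithm

We identify the relevant structure of the dual in Section 3.1, accelerate it in Section 3.2, and analyze the trained model in Section 3.3.

### 3.1 Positivity of the dual function

For unnormalized weights $x>0$, put $w=x/\|x\|_1$ and

$$
f(x)=\|x\|_1\big(\log\|x\|_1-1-J(w)\big). \tag{2}
$$

**Assumption 3 (Positivity).** The function $f$ is convex and $C^2$ on $(0,\infty)^n$, and its Hessian $H$ satisfies the following entrywise inequalities:

- **(P1)** $H(x)\ge0$.
- **(P2)** $H(x')\le\gamma^{-2}H(x)$ whenever $x'\ge\gamma x$ and $0<\gamma\le1$.
- **(P3)** $H(x)x\le1+(\nabla f(x))_-$.

**Lemma 2 (Dual gradient).** *The function (2) satisfies Assumption 3. Each partial derivative $\partial_if(x)=\log\|x\|_1-V_i(q_w)$ is concave in $x$.*

See Appendix A.2 for a proof. One round therefore estimates one gradient.

### 3.2 Width-free acceleration

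**Algorithm 1: Accelerated dual training**

1. **Input:** $x_0,\varepsilon,B$. Set $\Lambda=20\log B$, $\rho=1/(500\Lambda)$, $\theta=\rho/(200\Lambda)$ and $\eta=\theta\rho$.
2. **Initialize:** $A_0=1/B$, $X_0=x_0$ and $Z_0=B^{-3}x_0$.
3. For $t=1,2,\dots$:
   - Set $a_t=\min\{\theta A_{t-1},\sqrt{\eta A_{t-1}}\}$ and $A_t=A_{t-1}+a_t$.
   - Set $Y_t=(A_{t-1}X_{t-1}+a_tZ_{t-1})/A_t$, and obtain an estimate $g_t$ of $\nabla f(Y_t)$.
   - Set $Z_t=\max\{Z_0,\ Z_{t-1}e^{-a_tg_t}\}$ and $X_t=(A_{t-1}X_{t-1}+a_tZ_t)/A_t$.
4. Stop at the first $N$ with $S:=A_N-A_0\ge\Lambda/\varepsilon$.

Let $\ell_t(x)=f(Y_t)+\langle\nabla f(Y_t),x-Y_t\rangle$. The average $\ell=S^{-1}\sum_{t=1}^Na_t\ell_t$ is an affine lower bound on $f$.

**Theorem 1 (Width-free acceleration).** *Let Assumption 3 hold, let $0<\varepsilon\le1$, and let $B\ge\max\{4,1/\varepsilon\}$ satisfy*

$$
x_0\ge1/B,\quad\|x_0\|_1\le B,\quad\nabla f(x_0)\ge-B,\quad\inf_x\{f(x)-\varepsilon\|x\|_1\}\ge f(x_0)-B.
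$$

*Suppose that gradient estimates have $\ell_\infty$ error at most $\varepsilon$ on the box $Q=\{Z_0\le x\le B^{20}Z_0\}$. Then all iterates lie in $Q$,*

$$
N=O(\varepsilon^{-1/2}\log^2B+\log^3B),
$$

*and*

$$
\nabla\ell\ge-2\varepsilon,\qquad\ell(0)\ge f(X_N)-\varepsilon\|X_N\|_1-\varepsilon. \tag{3}
$$

*In particular, $f(X_N)\le f(x)+\varepsilon(1+\|X_N\|_1+2\|x\|_1)$ for every $x>0$.*

See Appendix A.3 for a proof. The usual obstacle to acceleration is that $Z_{t-1}$ may greatly exceed $Y_t$, so (P3) does not control the curvature $H(Y_t)Z_{t-1}$. We show that this curvature grows slowly. Before it can become large in a coordinate, it has already driven that coordinate to the floor, where it causes no discretization error.

### 3.3 Optimality of the trained model

**Theorem 2 (Optimality of accelerated dual training).** *Let $0<\varepsilon\le1$, and let Assumptions 1 and 2 hold. Algorithm 1, combined with bisection on $b_0$, uses*

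$$
O\big(\varepsilon^{-1/2}\log^3(2m/\varepsilon)+\log^4(2m/\varepsilon)\big)
$$

*rounds and returns one trained model $\hat p$ such that*

$$
D(q^0\|\hat p)\le F^\star+\varepsilon,\qquad D(q^i\|\hat p)\le b_i+\varepsilon\ \ (1\le i\le m),\qquad D(p^\star\|\hat p)\le\varepsilon .
$$

See Appendix A.4 for a proof. The number of rounds does not depend on the data dimension, the likelihood ratios, the multipliers or a feasibility margin. It is most useful for large $m$, since cutting-plane methods already need only $\widetilde O(m)$ rounds.

Theorem 1 also accelerates two classical problems, as shown in Appendix A.5.

**Corollary 1 (Capacity and mixture weights).** *For $0<\varepsilon\le1/2$, each of the following can be solved to additive error $\varepsilon$ with $O(\varepsilon^{-1/2}\log^2(n/\varepsilon)+\log^3(n/\varepsilon))$ passes over its matrix:*

- **(i)** *Maximize the mutual information of a discrete memoryless channel with $n$ inputs.*
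- **(ii)** *Maximize $\sum_k\pi_k\log(Ww)_k$ over probability vectors $w\in\mathbb R^n$, where $\pi$ is a probability vector and $W\ge0$ has no zero row.*

Problem (ii) includes maximum likelihood for mixture weights and log-optimal portfolios.

## 4 Frequency constraints and positive linear programs

### 4.1 Quotas on overlapping groups

For disjoint classes, a KL constraint on a mixture amounts to the quota $w_i\ge e^{-b_i}$; compare [1, Theorem 2]. For overlapping groups, we can impose positive lower and upper quotas directly on $\mathbb E_{q_w}\phi_j$, where the $\phi_j$ are group indicators or other nonnegative statistics. The sources $q^i$ may even be individual training examples. Rare groups make relative error the appropriate measure of accuracy.

Divide each constraint by its quota, and write $\sum_iw_i=1$ as two inequalities. This gives an instance of

$$
\text{find }x\ge0\quad\text{such that}\quad Px\le1,\quad Cx\ge1, \tag{PC}
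$$

where $P$ and $C$ are nonnegative. We solve (PC) for arbitrary such matrices. Let $n$ now be the number of variables, and let $\nu\ge2$ be the total number of variables and constraints.

We apply three standard reductions.

1. If a column of $P$ is zero, make its variable large enough to satisfy every covering row in which it appears. Delete that variable and those rows.
2. Rescale the variables so that each column of $P$ has largest entry $1$.
3. Delete each row of $C$ that has an entry of at least $n/\varepsilon$. Adding $\varepsilon/n$ to every output coordinate satisfies these rows and increases $Px$ by at most $\varepsilon$.

All remaining row and column sums are at most $U:=\nu^2/\varepsilon$.

### 4.2 Primal-dual algorithm

**Algorithm 2: Extragradient with floors and running maxima**

1. **Input:** the reduced $P,C$, and $\varepsilon$. Set $\Lambda=40\log U$, $M=600\Lambda$, $K=5M\Lambda$ and $N=\lceil2K\Lambda/\varepsilon\rceil$.
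2. **Initialize:** $\alpha=1$ on the variables, $\beta=1$ and $c=U$ on the rows of $P$, and $z=1$ on the rows of $C$.
3. Repeat $N$ times:
   - Set $s=P^\top c$, $x=\alpha/s$ and $y=\beta/c$.
   - Call a covering row *frozen* for this iteration if $(Cx)_i>K/20$. Define
     $$r(x',y',z')=\Big(\frac{C^\top z'-P^\top y'}{Ms},\ \frac{Px'-1}{K},\ \frac{1-Cx'}{K}\Big),$$
     with the frozen entries of the third block replaced by $0$.
   - Set $(\hat x,\hat y,\hat z)=(x,y,z)\,e^{r(x,y,z)}$.
   - Update $(\alpha,\beta,z)\leftarrow\max\{1,(\alpha,\beta,z)\,e^{r(\hat x,\hat y,\hat z)}\}$, and then $c\leftarrow\max\{c,\sqrt\beta\}$.
   - Compute $\Phi=M\|\alpha\|_1+K\|\beta/c+c\|_1+K\|z\|_1$. If $\Phi>e^\Lambda$, stop and return $Y=\sum\hat y+Kc/2$ and $Z=\sum\hat z$, with sums over all iterations so far.
4. Return the average of the $\hat x$, and undo the reductions.

**Theorem 3 (Accelerated mixed packing and covering).** *Let $0<\varepsilon\le1$. In $O(\varepsilon^{-1}\log^3(\nu/\varepsilon))$ iterations, Algorithm 2 returns one of the following:*

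- **(i)** *a vector $x\ge0$ with $Px\le1+2\varepsilon$ and $Cx\ge1-\varepsilon$;*
- **(ii)** *vectors $Y,Z\ge0$ with $C^\top Z\le P^\top Y$ and $\|Z\|_1>\|Y\|_1$.*

See Appendix A.6 for a proof. Outcome (ii) certifies infeasibility, because a solution of (PC) would give $\|Z\|_1\le Z^\top Cx\le Y^\top Px\le\|Y\|_1$.

Each iteration uses a constant number of matrix–vector products. The total work is therefore $\widetilde O(1/\varepsilon)$ times the input size, and the parallel depth is $\widetilde O(1/\varepsilon)$. Pure packing and covering follow by treating the objective as one more row and bisecting on its value.

The proof bounds the growth rates in sequence. The covering weights $z$ grow slowly by construction. This limits the growth of $x$, which in turn limits $Px$ and the relevant entries of $Cx$. The running maxima $c$ bound the feedback from $y$ to $x$, and the same potential $\Phi$ controls their total size.

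## 5 Conclusion

Positivity allows multiplicative methods to be accelerated without paying for width. This gives $\widetilde O(\varepsilon^{-1/2})$ rounds for KL-constrained diffusion models and $\widetilde O(\varepsilon^{-1})$ iterations for mixed packing–covering programs.

The results are theoretical upper bounds with unoptimized constants. Theorem 2 counts training rounds and assumes that each is accurate on every group. Three questions remain: (i) whether the exponents are optimal among all algorithms with the same access; (ii) whether training accuracy of order $\varepsilon$ on the mixture alone suffices; and (iii) whether the method extends to positive semidefinite programs.

## References

1. S. Khalafi, D. Ding, A. Ribeiro. Constrained diffusion models via dual training. NeurIPS, 2024.
2. S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. IEEE Trans. Inf. Theory, 1972.
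3. R. Blahut. Computation of channel capacity and rate-distortion functions. IEEE Trans. Inf. Theory, 1972.
4. M. Mahoney, S. Rao, D. Wang, P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\widetilde O(\epsilon^{-3})$ time. ICALP, 2016.
5. N. Young. Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015, 2014.
6. S. Khalafi, A. Ribeiro, D. Ding. Unlearning in diffusion models: A unified framework with KL divergence and likelihood constraints. arXiv:2605.30825, 2026.
7. S. Hadou, Y. B. Uslu, A. Ribeiro. Constrained diffusion models with primal-dual inference. arXiv:2606.17192, 2026.
8. R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. Math. Program., 2022.
9. F. Hanzely, P. Richtárik, L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. Comput. Optim. Appl., 2021.
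10. A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim., 2006.
11. A. d'Aspremont. Smooth optimization with approximate gradient. SIAM J. Optim., 2008.
12. M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. STOC, 1993.
13. N. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS, 2001.
14. Z. Allen-Zhu, L. Orecchia. Nearly-linear time positive LP solver with faster convergence rate. STOC, 2015.
15. D. Wang, S. Rao, M. Mahoney. Unified acceleration method for packing and covering problems via diameter reduction. ICALP, 2016.
16. J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
17. D. Boob, S. Sawlani, D. Wang. Faster width-dependent algorithm for mixed packing and covering LPs. NeurIPS, 2019.
18. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.
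19. M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
20. J. Azéma, M. Yor. Une solution simple au problème de Skorokhod. Séminaire de Probabilités XIII, 1979.
21. Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. COLT, 2024.
22. R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

## A Proofs

### A.1 Proof of Lemma 1

Set $b_0=F^\star$. The function $J$ is a mutual information minus a linear function, so it is continuous on the simplex. Let $w^\star$ maximize it, with value $J^\star$. For $w_\tau=(1-\tau)w^\star+\tau e_i$, identity (1) gives

$$
J^\star\ge J(w_\tau)\ge(1-\tau)J^\star+\tau V_i(q_{w_\tau}).
$$

Thus $V_i(q_{w_\tau})\le J^\star$. Letting $\tau\downarrow0$ and using lower semicontinuity gives $V_i(q_{w^\star})\le J^\star$.

Identity (1) also gives $J^\star+D(q_{w^\star}\|p)\le\max_iV_i(p)$ for all $p$. Applying this to a minimizing sequence of (U-KL) shows that $J^\star\le0$. If $J^\star<0$, then $q_{w^\star}$ would be feasible with objective below $F^\star$. Hence $J^\star=0$, and all claims follow with $p^\star=q_{w^\star}$. ∎

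### A.2 Proof of Lemma 2

Take densities with respect to $\sum_iq^i$. They lie in $[0,1]$ and sum to one, which justifies differentiating under the integral. With $q_x=\sum_ix_iq^i$,

$$
f(x)=\sum_ix_i(b_i-1)+\int\Big(q_x\log q_x-\sum_ix_iq^i\log q^i\Big).
$$

Therefore

$$
\partial_if(x)=b_i+\int q^i\log\frac{q_x}{q^i},\qquad H_{ij}(x)=\int\frac{q^iq^j}{q_x}.
$$

The first formula is the stated derivative, and it is concave in $x$. The matrix $H$ is positive semidefinite and entrywise nonnegative, and $H(x)x=1$. Finally, $x'\ge\gamma x$ implies $H(x')\le\gamma^{-1}H(x)$. ∎

### A.3 Proof of Theorem 1

Shift $f$ so that $f(x_0)=0$, and write $f_\varepsilon(x)=f(x)-\varepsilon\|x\|_1\ge-B$.

**Preliminary bounds.** The schedule satisfies $a_t\le a_{t+1}\le(1+\theta)a_t$. For $t\le N$ we have $A_{t-1}\le2\Lambda/\varepsilon$, so

$$
A_t\le4\Lambda B,\qquad\varepsilon a_t\le\sqrt{2\eta\Lambda}=\rho/10 .
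$$

While $A_t\le\eta/\theta^2=200\Lambda$, it grows by the factor $1+\theta$ per step. This phase lasts $O(\Lambda^3)$ steps. Afterwards $\sqrt{A_t}$ increases by at least $\sqrt\eta/3$ per step, so $O(\Lambda^2/\sqrt\varepsilon)$ further steps suffice. This proves the bound on $N$.

For $0<\gamma\le1$,

$$
0\le\nabla f(x)-\nabla f(\gamma x)\le(1/\gamma-1)\big(1+(\nabla f(x))_-\big). \tag{4}
$$

Indeed, $h(\tau)=-\partial_if(e^{-\tau}x)$ satisfies $0\le h'\le1+h_+$ by (P1) and (P3). Grönwall's inequality gives $1+h(\tau)_+\le e^\tau(1+h(0)_+)$, and integrating $h'$ gives (4).

**The induction.** Define

$$
u_t=\log(Z_t/Z_0)\ge0,\qquad v_t=-a_t\nabla f(Y_t),\qquad k_t=\frac{a_t^2}{A_t}H(Y_t)Z_{t-1}\ge0 .
$$

We prove that, for $1\le t\le N$ and in every coordinate, $u_{t-1}\le\Lambda$ and

$$
\begin{aligned}
&\text{(a)}\quad v_t\le\frac\rho2+\frac{\rho}{2\Lambda}u_{t-1},\\
&\text{(b)}\quad k_t\le9\rho^2-8\rho v_t,\\
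&\text{(c)}\quad -v_t\le2\rho+40\rho(\Lambda-u_{t-1})\quad\text{if }u_{t-1}>0 .
\end{aligned}
$$

At $t=1$, we have $Y_1=\gamma x_0$ with $1/(1+\theta)\le\gamma\le1$. Inequality (4) gives $-\nabla f(Y_1)\le2B$, so $v_1\le2\theta\le\rho/2$. Since $Z_0\le Y_1$, (P1) and (P3) give $k_1\le\eta+\theta\rho\le\rho^2$. Thus (a) and (b) hold, and (c) is vacuous.

Now assume the claims at all times up to $t$.

**Step 1: the update is stable.** The point $Y_t$ is a convex combination of $x_0,Z_0,\dots,Z_{t-1}$, so it lies in $Q$. Hence

$$
u_t=(u_{t-1}+v_t+e_t)_+,\qquad|e_t|\le\rho/10 .
$$

By (a), $v_t\le\rho$. In a coordinate where $Z_t\ne Z_{t-1}$, either $u_{t-1}>0$ and (c) applies, or $v_t+e_t>0$. In both cases $v_t\ge-0.09$, and (b) gives $k_t\le\rho$ in that coordinate. In particular,

$$
0.9Z_{t-1}\le Z_t\le(1+1.2\rho)Z_{t-1}. \tag{5}
$$

For symmetric $H\ge0$ and $z>0$, the inequality $2|\delta_i\delta_j|\le\delta_i^2z_j/z_i+\delta_j^2z_i/z_j$ gives the Schur bound

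$$
|\delta|^\top H|\delta|\le\sum_i(Hz)_i\,\delta_i^2/z_i.
$$

We have $X_t-Y_t=(a_t/A_t)(Z_t-Z_{t-1})$, and the segment from $Y_t$ to $X_t$ lies above $0.9Y_t$. Taylor's theorem, (P2) and the Schur bound yield

$$
A_t\big(f(X_t)-\ell_t(X_t)\big)\le\sum_ik_{t,i}\frac{(Z_{t,i}-Z_{t-1,i})^2}{Z_{t-1,i}}\le\mathrm{KL}(Z_t,Z_{t-1}). \tag{6}
$$

Here $\mathrm{KL}(a,b)=\sum_i(a_i\log(a_i/b_i)-a_i+b_i)$, which is at least $\sum_i(a_i-b_i)^2/(2\max\{a_i,b_i\})$.

**Step 2: the weights stay bounded.** The point $Z_t$ minimizes $a_t\langle g_t,z\rangle+\mathrm{KL}(z,Z_{t-1})$ over $z\ge Z_0$. Its optimality condition gives

$$
a_t\langle g_t,Z_t-Z_0\rangle+\mathrm{KL}(Z_t,Z_{t-1})\le\mathrm{KL}(Z_0,Z_{t-1})-\mathrm{KL}(Z_0,Z_t).
$$

Convexity gives $A_t\ell_t(X_t)\le A_{t-1}f(X_{t-1})+a_t\ell_t(Z_t)$. Replacing $g_t$ by the true gradient costs at most

$$
\varepsilon a_t\|Z_t\|_1=\varepsilon\big(A_t\|X_t\|_1-A_{t-1}\|X_{t-1}\|_1\big).
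$$

Combine these bounds with (6) and sum over all times up to $t$. Since $f_\varepsilon(x_0)\le0$,

$$
A_tf_\varepsilon(X_t)+\mathrm{KL}(Z_0,Z_t)\le\sum_{j\le t}a_j\ell_j(Z_0). \tag{7}
$$

Convexity and (4) give $\ell_j(Z_0)\le f(Z_0)\le B^3(1+B)\|x_0\|_1\le2B^5$. Thus $\mathrm{KL}(Z_0,Z_t)\le12\Lambda B^6$. As $Z_0\ge B^{-4}$, each coordinate satisfies

$$
e^{u_t}-1-u_t\le12\Lambda B^{10}<e^\Lambda-1-\Lambda .
$$

Therefore $u_t\le\Lambda$.

**Step 3: one-step estimates.** Suppose $t<N$. Put $\gamma=A_t/A_{t+1}$ and

$$
\Delta=Y_{t+1}-\gamma Y_t=\frac{a_t(Z_t-Z_{t-1})+a_{t+1}Z_t}{A_{t+1}} .
$$

By (5), $\frac89a_{t+1}Z_t\le A_{t+1}\Delta\le\frac{10}9a_{t+1}Z_t$. In particular $\Delta\ge0$, so (P2) gives

$$
H(Y_{t+1})\le H(\gamma Y_t+\tau\Delta)\le\gamma^{-2}H(Y_t),\qquad0\le\tau\le1 .
$$

Use $(1+\theta)^4(1+1.2\rho)\le1+2\rho$, and integrate along this segment, to obtain

$$
k_{t+1}\le(1+2\rho)k_t,\qquad\tfrac12k_{t+1}\le a_{t+1}\big(\nabla f(Y_{t+1})-\nabla f(\gamma Y_t)\big)\le2k_t. \tag{8}
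$$

Next apply (4), with $1/\gamma-1=a_{t+1}/A_t\le\theta$. Since $a_{t+1}^2/A_t\le\eta=\theta\rho$ and $v_t\le\rho$,

$$
v_t-\theta|v_t|\le-a_{t+1}\nabla f(\gamma Y_t)\le v_t+4\eta .
$$

Together with (8), this gives

$$
v_t-\theta|v_t|-2k_t\le v_{t+1}\le v_t+4\eta-\tfrac12k_{t+1}. \tag{9}
$$

**Step 4: closing the induction.** Fix a coordinate.

*Claim (a)* is immediate if $v_{t+1}\le\rho/2$. Otherwise (9) gives $v_t\ge0.4\rho$, so $u_t-u_{t-1}\ge0.3\rho$. Then

$$
v_{t+1}-v_t\le4\eta\le\frac\rho{2\Lambda}(u_t-u_{t-1}),
$$

which preserves (a). In particular $v_{t+1}\le\rho$.

*Claim (b)* is now immediate if $k_{t+1}\le\rho^2$. Otherwise (9) gives $v_t-v_{t+1}\ge k_{t+1}/4$. By (8),

$$
k_{t+1}-k_t\le2\rho k_{t+1}\le8\rho(v_t-v_{t+1}),
$$

which preserves (b).

*Claim (c)* needs proof only if $u_t>0$ and $v_{t+1}<-2\rho$. By (9) and (b),

$$
v_t-v_{t+1}\le35\rho\max\{\rho,|v_t|\}.
$$

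This rules out $|v_t|\le\rho$, so $v_t<-\rho$. Since $u_t>0$, the floor was not used, and $u_{t-1}-u_t\ge0.9|v_t|$. Hence $u_{t-1}>0$ and $v_t-v_{t+1}\le40\rho(u_{t-1}-u_t)$, which preserves (c).

The induction is complete. Steps 1 and 2 also apply at $t=N$, so all iterates lie in $Q$.

**Step 5: the certificate.** The floor only raises weights, so $-\sum_ta_tg_t\le u_N\le\Lambda$. Thus $\nabla\ell\ge-\Lambda/S-\varepsilon\ge-2\varepsilon$.

By (7) and $A_0B=1$,

$$
\ell(Z_0)\ge f_\varepsilon(X_N)-1/S\ge G:=f_\varepsilon(X_N)-\varepsilon/2\ge-B-1 .
$$

Since $\ell$ is affine and $\ell(x_0)\le0$, we also have $\ell(Z_0)\le(1-B^{-3})\ell(0)$. Consequently,

$$
\ell(0)\ge G-\frac{B+1}{B^3-1}\ge f_\varepsilon(X_N)-\varepsilon .
$$

This proves (3). The last claim of the theorem follows from $\ell\le f$. ∎

### A.4 Proof of Theorem 2

**Lemma 3 (One run).** *Let all $b_i\ge0$. Run Algorithm 1 on (2), with $x_0=(1/n,\dots,1/n)$, $B=3n+\max_ib_i+1/\varepsilon$, and gradient errors at most $\varepsilon$ on $Q$. Let $\bar w$ and $w'$ be the normalizations of $\bar Y=S^{-1}\sum_ta_tY_t$ and $X_N$. Then*

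$$
\max_iV_i(q_{\bar w})\le J(w')_++4\varepsilon .
$$

*Proof.* Minimizing (2) over $\|x\|_1$ gives $f(x)-\varepsilon\|x\|_1\ge-e^{J(w)+\varepsilon}$. This is at least $-3n$, because $J\le\log n$. Also $f(x_0)\le\max_ib_i$ and $\nabla f(x_0)\ge-\log n$. Hence Theorem 1 applies.

Since $f(x)-\langle\nabla f(x),x\rangle=-\|x\|_1$, we have $\ell(0)=-\|\bar Y\|_1$. By (3),

$$
\|\bar Y\|_1\le e^{J(w')+\varepsilon}+\varepsilon\le e^{J(w')_++2\varepsilon}.
$$

Concavity of $\partial_if$ gives

$$
\log\|\bar Y\|_1-V_i(q_{\bar w})=\partial_if(\bar Y)\ge\partial_i\ell\ge-2\varepsilon,
$$

and the lemma follows. ∎

To prove the theorem, put $\delta=\varepsilon/9$ and $L=\log(n/\delta)$. Let $\bar q$ be the uniform mixture, so that $0\le D(q^i\|\bar q)\le\log n$.

**Bounding the thresholds.** Perform one round on $\bar q$. For $i\ge1$, replace $b_i$ by $b_i'=b_i-(-\hat V_i-L-1)_+$. This shifts later measurements by known amounts, and it ensures that

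$$
\min\{b_i,L\}\le b_i'\le\min\{b_i,2L+2\}.
$$

Feasibility gives $b_i'\ge0$. From now on, $V_i$ and $J$ use these thresholds.

**Testing a level.** For $b_0\in\{0,\delta,\dots,\lceil L/\delta\rceil\delta\}$, apply Lemma 3 with accuracy $\delta$, and then train on $\bar w$. Accept the level if every measured $\hat V_i$ is at most $7\delta$. Here $B=O(n/\delta)$, and all weights used are at least $B^{-20}/n$. Thus Assumption 2 provides the required accuracy.

Every level $b_0\ge\min\{F^\star,L\}$ is accepted. Indeed, $p'=(1-\delta)p^\star+\delta\bar q$ satisfies

$$
D(q^i\|p')\le\min\{D(q^i\|p^\star)+2\delta,\ L\},
$$

so $V_i(p')\le2\delta$ for all $i$. Identity (1) gives $J\le2\delta$. Lemma 3 then gives $V_i(q_{\bar w})\le6\delta$, and hence $\hat V_i\le7\delta$.

**Bisection.** After $O(L)$ tests, we find an accepted level $b_0$ that is zero or whose predecessor was rejected. Therefore $b_0\le F^\star+\delta$. The model trained for this level has $V_i(\hat p)\le8\delta$ for all $i$, which proves the objective and constraint bounds. Lemma 1, with the original thresholds, gives $D(p^\star\|\hat p)\le\varepsilon$. Each test takes $O(L^2/\sqrt\varepsilon+L^3)$ rounds. ∎

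### A.5 Proof of Corollary 1

For (i), let $q^i$ be the output law of input $i$, and set all $b_i=0$. Then $J\ge0$ is the mutual information. By (1) and Lemma 3,

$$
\max_wJ(w)\le\max_iV_i(q_{\bar w})\le J(w')+4\varepsilon .
$$

For (ii), let $\psi(x)=-\sum_k\pi_k\log(Wx)_k$ and $f(x)=\|x\|_1+\psi(x)$. Then

$$
H_{ij}(x)=\sum_k\frac{\pi_kW_{ki}W_{kj}}{(Wx)_k^2},\qquad H(x)x=1-\nabla f(x),
$$

so Assumption 3 holds. For uniform $x_0$, we have $\nabla f(x_0)\ge1-n$. The inequality $Wx\le n\|x\|_1Wx_0$ gives $f(x)-\varepsilon\|x\|_1\ge f(x_0)-\log(2n)$.

Apply Theorem 1 with $B=3n+1/\varepsilon$, and put $w'=X_N/\|X_N\|_1$. Every positive probability vector $w$ satisfies

$$
1+\psi(w)+3\varepsilon\ge f(X_N)-\varepsilon\|X_N\|_1\ge1+\log(1-\varepsilon)+\psi(w').
$$

Thus $\psi(w')\le\inf_w\psi(w)+5\varepsilon$. In both cases, rescaling $\varepsilon$ finishes the proof. ∎

### A.6 Proof of Theorem 3

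We have $U\ge4$ and $K=3000\Lambda^2$, and

$$
4U^2K(N+1)\le10^8\Lambda^5U^3\le e^\Lambda. \tag{10}
$$

Initially $\Phi\le2U^2K$. Hence every iteration starts with $\Phi\le e^\Lambda$. Since $\beta\le c^2$ always holds, at the start of each iteration

$$
0\le\log\alpha,\ \log z\le\Lambda,\qquad0\le\log\beta\le2\Lambda,\qquad P^\top y\le s. \tag{11}
$$

The vectors $c$ and $s$ never decrease. A superscript $+$ denotes the next state. We write $r=r(x,y,z)$ and $\hat r=(\hat r^x,\hat r^y,\hat r^z)=r(\hat x,\hat y,\hat z)$.

**Step 1: the rates bound themselves.** Put $R=C^\top z/s$. We prove that, at the start of every iteration and in every coordinate,

$$
\begin{aligned}
&\text{(a)}\quad R\le3+(\log\alpha)/\Lambda,\\
&\text{(b)}\quad Px\le3+70\Lambda\log\beta,\\
&\text{(c)}\quad Cx\le3+70\Lambda(\Lambda-\log z)\quad\text{if }z>1.
\end{aligned}
$$

Initially $s\ge U$, so $R\le1$ and $Px\le1$, while (c) is vacuous.

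Suppose that (a)–(c) hold. By (11), $R\le4$ and $Px\le K/20$, and every frozen row has $z_i=1$. Therefore

$$
\frac{C^\top z+P^\top y}{Ms}\le\frac1{20},\qquad\frac{Px}K\le\frac1{20},\qquad\frac{Cx}K\le\frac1{20}\ \text{ on unfrozen rows}. \tag{12}
$$

It follows that $|r|\le1/20$. Each hatted variable is thus between $0.95$ and $1.06$ times its unhatted value, and $|\hat r|\le0.06$. Moreover, $\hat r^x\le4.24/M$ and $\hat r^z\le1/K$. Since $s^+\ge s$,

$$
x^+\le(1+5/M)x,\qquad R^+\le(1+2/K)R. \tag{13}
$$

Suppose the algorithm continues. We check the three claims in a fixed coordinate.

*Claim (a).* If $R\le2$, then $R^+\le3$. Otherwise $\hat r^x\ge(0.95R-1.06)/M\ge0.4R/M$. Hence

$$
R^+-R\le\frac{2R}K\le\frac{\hat r^x}\Lambda\le\frac{\log\alpha^+-\log\alpha}\Lambda .
$$

*Claim (b).* If $Px\le2$, then $Px^+\le3$. Otherwise $\hat r^y\ge0.4\,Px/K$, and

$$
Px^+-Px\le\frac{5Px}M\le70\Lambda\,\hat r^y\le70\Lambda(\log\beta^+-\log\beta).
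$$

*Claim (c).* Suppose $z^+>1$, so the row was not frozen. If $Cx\le2$, then $Cx^+\le3$, which suffices because $\log z^+\le\Lambda$. Otherwise $\hat r^z\le-0.4\,Cx/K$. The floor was not used, so $z>z^+>1$ and (c) held before the update. By (13),

$$
Cx^+-Cx\le\frac{5Cx}M\le70\Lambda(\log z-\log z^+).
$$

This completes the induction. In particular, (12) holds in every iteration.

**Step 2: the energy inequality.** Fix an iteration, and index over all coordinates of $x$ and $y$ and the unfrozen coordinates of $z$. Write $\xi=(x,y,z)$, $\hat\xi=\xi e^r$ and $\omega=(Ms,K,K)$. Let

$$
G=\begin{pmatrix}0&P^\top&C_\circ^\top\\P&0&0\\C_\circ&0&0\end{pmatrix},
$$

where $C_\circ$ consists of the unfrozen rows. By (12), $G\xi\le\omega/20$.

Frozen coordinates do not move, and $|\hat\xi-\xi|\le2\xi|r|$. Therefore $|\hat r-r|\le2G(\xi|r|)/\omega$. Cauchy–Schwarz and the symmetry of $G$ give

$$
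\sum_j\omega_j\xi_j(\hat r_j-r_j)^2\le4\sum_j\xi_j\frac{(G\xi)_j}{\omega_j}\sum_lG_{jl}\xi_lr_l^2\le\frac1{100}\sum_l\omega_l\xi_lr_l^2. \tag{14}
$$

For $|a|,|b|\le0.06$, Taylor's theorem gives

$$
e^b-1-be^a=\big[e^b-e^a-e^a(b-a)\big]-\big[1-e^a+ae^a\big]\le(b-a)^2-\frac{a^2}3 .
$$

Apply this with $a=r_j$ and $b=\hat r_j$, and use (14). The bilinear terms cancel, apart from those of the frozen rows, where $\hat z_i=1$. Thus

$$
\sum_j\omega_j\xi_j(e^{\hat r_j}-1)\le\sum_j\omega_j\hat\xi_j\hat r_j=\|\hat z\|_1-\|\hat y\|_1+\sum_{i\text{ frozen}}\big((C\hat x)_i-1\big).
$$

The left side is the change in $\Phi$ before the floors are applied and $c$ is updated. It remains to bound three contributions.

- Every column of $P$ contains a $1$, so (12) gives $\hat x\le K$. The frozen rows therefore contribute at most $\nu UK$.
- The floors add at most $K$ per coordinate, hence at most $\nu K$ in total.
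- Updating $c$ does not increase $\Phi$, because $2\sqrt{\beta^+}\le\beta^+/c+c$.

Since $\nu\le U$, we conclude that

$$
\Phi^+\le\Phi+\|\hat z\|_1-\|\hat y\|_1+2U^2K. \tag{15}
$$

**Step 3: stopping certifies infeasibility.** Suppose the algorithm stops after iterations $t=0,\dots,\tau-1$, with $\Phi_\tau>e^\Lambda$. Summing (15), and using $K\|c_\tau\|_1\le\Phi_\tau$ and (10), gives

$$
\|Z\|_1-\|Y\|_1\ge\Phi_\tau/2-2U^2K(N+1)>0 .
$$

The vectors $s_t$ are nondecreasing, $\log\alpha_t\ge0$, and $\log\alpha_\tau\le\Lambda+1$. Summation by parts therefore gives

$$
\begin{aligned}
\sum_{t<\tau}(C^\top\hat z_t-P^\top\hat y_t)&=M\sum_{t<\tau}s_t\hat r^x_t\le M\sum_{t<\tau}s_t(\log\alpha_{t+1}-\log\alpha_t)\\
&\le M(\Lambda+1)s_\tau\le\frac K2P^\top c_\tau .
\end{aligned}
$$

Hence $C^\top Z\le P^\top Y$. Setting $Z$ to zero on the deleted rows gives a certificate for the original instance.

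**Step 4: otherwise the average is nearly feasible.** If the algorithm never stops, then (11) also holds for the final state. On frozen rows, $(1-C\hat x)/K<0=\hat r^z$. Since the floors only raise weights,

$$
\frac1K\sum_{t<N}(P\hat x_t-1)\le\log\beta_N\le2\Lambda,\qquad\frac1K\sum_{t<N}(1-C\hat x_t)\le\log z_N\le\Lambda .
$$

As $N\ge2K\Lambda/\varepsilon$, the average $\bar x$ satisfies $P\bar x\le1+\varepsilon$ and $C\bar x\ge1-\varepsilon$. Undoing the reductions satisfies the deleted covering rows and adds at most $\varepsilon$ to each packing row. This gives outcome (i). ∎
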